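\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{Z}}
\newcommand{\EX}{\mathbf{EX}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Draw}{\mathrm{Draw}}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\bra}[1]{\left\langle#1\right|}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{The Query Complexity of Proper QPAC-Learning,\\ Class by Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many calls to the example oracle and its inverse are needed to tune a quantum network when the final network must express a member of the concept class $\C$. For every class, the answer is $\sqrt{K(\epsilon)/\epsilon}+\log(1/\delta)/\sqrt{\epsilon}$, up to a factor $O(\log|\C|\log K)$ on the first term and a constant rescaling of $\epsilon$. Here $K(\epsilon)\in[2,1/\epsilon)$ is a scale-sensitive form of the dual Helly number. The upper bound comes from a tuning algorithm that amplifies each example in proportion to the fraction of candidate networks it refutes. The factor $\log|\C|$ is necessary for some classes, up to logarithms of $K$, and it can be replaced by the VC dimension at a cost polynomial in $K$. For parities of at most a fixed number of the $n$ input bits, the complexity at constant confidence is $\sqrt{\min\{n,1/\epsilon\}/\epsilon}$, up to a factor $O(\log^2 n)$.
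\end{abstract}

\section{Introduction}

A basic question in quantum machine learning is whether coherent access to data reduces the amount of data a learner needs. Probably approximately correct (PAC) learning \cite{Valiant} and its quantum version, QPAC-learning \cite{BJ}, make this question precise. If the circuit that prepares the examples can also be run backwards, amplitude amplification \cite{BHMT} finds a mistake of probability $\epsilon$ with about $1/\sqrt\epsilon$ calls instead of $1/\epsilon$.

Pham Ngoc, Tuckey and Wiklicky \cite{PTW} turned this into an algorithm for tunable quantum neural networks. They set the goal of producing a hypothesis inside the concept class, which is known as \emph{proper} learning. For a network, this means that training must respect the architecture, for instance a budget of gates. They count $O(\delta^{-2}\epsilon^{-1/2})$ samples per update and study the number of updates numerically for parities. Other classes, and a better dependence on $\delta$, are left as future work. A square-root speed-up has since been proved for all classes \cite{SSG}, but by a learner that is allowed to leave the class.

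In this paper we treat the proper problem for every class. We give a tuning algorithm with a bound on the total number of oracle calls, in which the factor $\delta^{-2}$ is replaced by an optimal additive term $\log(1/\delta)/\sqrt\epsilon$. We then prove a lower bound, also for every class, in terms of the same combinatorial parameter. Together they tell how much of the quantum speed-up a given class retains. It may retain only a part: two-gate parity networks on $\epsilon^{-1/2}$ input qubits need $\epsilon^{-3/4}$ calls, up to logarithms.

\section{Related Works}\label{sec:related}

Let $\B=\{0,1\}$. A tunable neural network \cite{PW} is a circuit of multi-controlled $\mathbf X$ gates with a common target. With one gate for each monomial in the algebraic normal form of a Boolean function $h$, it acts as
\[
\mathbf{TNN}(h)\ket{x}\ket{y}=\ket{x}\ket{y\oplus h(x)}.
\]
An architecture therefore defines a class $\C$ of functions $\B^n\to\B$, and every class arises in this way. With at most $s$ gates, $\log|\C|\le s(n+1)$. Throughout, $\log$ is in base $2$.

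In QPAC-learning, a concept $c\in\C$ and a distribution $D$ are unknown. As in \cite{PTW,SSG}, the learner may call a unitary $\mathbf{EX}$ and its inverse, and is only promised that
\[
\EX\ket0=\sum_x\sqrt{D(x)}\ket{x}\ket{c(x)}.
\]
With probability at least $1-\delta$, it must output $h$ such that $err_D(h,c)=\Pr_{x\sim D}[h(x)\ne c(x)]<\epsilon$. It is proper if $h\in\C$ always.

Let $d$ be the VC dimension of $\C$. With copies of $\EX\ket0$ alone, the complexity is the classical $\Theta((d+\log(1/\delta))/\epsilon)$ \cite{AdW}. In the worst case, the same holds with forward calls alone \cite{IYM}. With the inverse, Salmon, Strelchuk and Gur \cite{SSG} obtain
\[
O\!\left(\frac{d+\log(1/\delta)}{\sqrt\epsilon}\log^9\frac1\epsilon\right)
\]
calls, and a lower bound $\Omega(d/\sqrt\epsilon)$ for a small enough constant $\delta$. Their learner takes majority votes and is improper. Proper learning from copies is studied in \cite{Coupon} and by Nayak and Sinha \cite{NS}, from whom we borrow the idea of padding examples with irrelevant data.

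In classical proper learning the key parameter is the \emph{dual Helly number} $k$ \cite{KLMY,BHMZ}. Call a set of labelled examples unrealisable if no concept agrees with all of them. Then $k$ is the largest size of a minimal unrealisable set. Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ} use it to project a nearly unanimous vote back into the class. A halving algorithm with such a projection makes $O(k\log|\C|)$ proper equivalence queries \cite{BCGS}; see also \cite{HLM}. Answering these queries by amplitude amplification gives a proper learner with about $k\log|\C|/\sqrt\epsilon$ calls. We keep the ideas of halving and projection. What changes is that $k$ is replaced by the square root of a parameter $K\le k$, and that this square root is shown to be necessary for each class.

We also use the following form of the Vapnik--Chervonenkis relative deviation bound \cite[Chapter 5]{AB}. Let $d\ge1$ and $0<\beta\le1/2$, and take at least $C_0(d/\beta)\log(1/\beta)$ independent labelled examples from any distribution, where $C_0$ is an absolute constant. Then, with probability at least $1-\beta$,
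\begin{equation}\label{eq:vc}
\text{true error of }h\ \le\ 2\,(\text{empirical error of }h)+\beta\qquad\text{for all }h\in\C .
\end{equation}

\section{Proper Tuning in the QPAC-Learning Framework}\label{sec:model}

We assume that $|\C|\ge3$. We allow the examples to carry $r$ \emph{idle bits}, on which no concept depends, so that $D$ is a distribution on $\B^r\times\B^n$. The cost of a learner is its expected number of calls to $\EX^{\pm1}$, maximised over $c$, $D$ and $\EX$. Every call is counted, including those inside a diffusion operator. Let $Q(\C,\epsilon,\delta)$ be the optimal cost of a proper learner, in the worst case over $r$.

Our algorithms work for every $r\ge0$. Our lower bounds need only $r=O(\log(1/\epsilon)+\log\log|\C|)$, and they allow controlled calls. We use expected cost because, as in \cite{PTW}, tuning goes on until a test is passed. For constant $\delta$, Markov's inequality turns our upper bounds into worst-case bounds.

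Let $\Ex=\B^n\times\B$ be the set of labelled examples and let $P$ be the law of $(x,c(x))$, with the idle bits dropped. Write $E_h=\{(x,y)\in\Ex: h(x)\neq y\}$, so that $err_D(h,c)=P(E_h)$. The \emph{value} of a non-empty set $Z\subseteq\Ex$ is
\begin{equation}\label{eq:value}
v(Z)=\min_{\rho}\max_{z\in Z}\Pr_{h\sim\rho}[z\in E_h]=\max_{\pi}\min_{h\in\C}\pi(E_h).
\end{equation}
Here $\rho$ ranges over distributions on $\C$ and $\pi$ over distributions on $Z$. The equality is the minimax theorem. We put $v(\emptyset)=0$. For $0\le\alpha<1/2$, define
\[
K(\alpha)=\max\left\{\frac1{v(Z)}\ :\ Z\subseteq\Ex,\ v(Z)>\alpha\right\}.
\]

\begin{lemma}\label{lem:K}
A minimal unrealisable set of size $j$ has value $1/j$. We have $2\le K(\alpha)\le K(0)=k$ and $\alpha K(\alpha)<1$. If $v(Z)<1/K(\alpha)$, there is a random $h\in\C$ with $\Pr[z\in E_h]\le\alpha$ for every $z\in Z$.
\end{lemma}
\begin{proof}
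On a minimal unrealisable set, the uniform $\pi$ gives $v\ge1/j$. For each of its points, some concept errs at that point and at no other point of the set. The uniform mixture of these concepts gives $v\le1/j$. Realisable sets have value $0$ and $v$ is monotone under inclusion, so $K(0)=k$. If two concepts differ at $x$, then $\{(x,0),(x,1)\}$ has value $1/2$. The remaining claims follow from the definition, since no value lies strictly between $\alpha$ and $1/K(\alpha)$.
\end{proof}

We call the random concept in Lemma \ref{lem:K} a \emph{projection} of $Z$. It can be sampled without calling the oracle.

\begin{theorem}\label{thm:main}
Let $\C$ be any class with $|\C|\ge3$ and VC dimension $d$. Let $0<\epsilon\le1/100$, $0<\delta\le1/20$ and $K=K(\epsilon/400)$. Then, with absolute implied constants,
\begin{align}
Q(\C,\epsilon,\delta)&=O\!\left(\frac{\sqrt K\,\log K\,\log|\C|+\log(1/\delta)}{\sqrt\epsilon}\right),\label{eq:upper}\\
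Q(\C,\epsilon,\delta)&=\Omega\!\left(\frac{\sqrt{K(4\epsilon)}+\log(1/\delta)}{\sqrt\epsilon}\right).\label{eq:lower}
\end{align}
Moreover, whatever the size of $\C$,
\begin{equation}\label{eq:upperVC}
Q(\C,\epsilon,\delta)=O\!\left(\frac{d\,K^6\log K+\log(1/\delta)}{\sqrt\epsilon}\right).
\end{equation}
\end{theorem}

The dependence of $K$ on the scale matters. For the indicators of single points of $\B^n$, an unrealisable set either contains two conflicting examples or consists of all $2^n$ negative examples. So $K(\alpha)=2$ for $\alpha\ge2^{-n}$, although $k=2^n$. By \eqref{eq:upperVC}, the lower bound \eqref{eq:lower} would be false with $\min\{k,1/\epsilon\}$ in place of $K(4\epsilon)$.

\section{Tuning Algorithm}\label{sec:algo}

Let $U\subseteq\Ex$. A network expressing the indicator of $U$, with its target in the state $\ket-$, implements the reflection $\mathcal X_U$ that negates the examples in $U$. The corresponding diffusion operator is
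\[
\mathbf G_U=-\EX\,(\mathbf I-2\ket0\!\bra0)\,\EX^{-1}\mathcal X_U .
\]
The procedure $\Draw(U,m)$ picks $j$ uniformly in $\{0,\dots,m-1\}$ and measures $\mathbf G_U^{\,j}\EX\ket0$. It \emph{succeeds} if the measured example lies in $U$, and then returns that example. This is the randomised search of \cite{BBHT}.

\begin{lemma}\label{lem:draw}
$\Draw(U,m)$ makes fewer than $2m$ calls. Its success probability $\sigma$ satisfies
\[
\tfrac14\min\{1,m^2P(U)\}\le\sigma\le\tfrac43m^2P(U).
\]
Given success, its output has law $P(\cdot\mid U)$.
\end{lemma}
\begin{proof}
Let $\sin^2\theta=P(U)$ with $\theta\in[0,\pi/2]$. The endpoints are trivial, so we exclude them. Amplification only rescales the component in $U$, which gives the output law, and
\[
\sigma=\frac1m\sum_{j<m}\sin^2((2j+1)\theta)=\frac12-\frac{\sin4m\theta}{4m\sin2\theta}.
\]
The average of $(2j+1)^2$ is $(4m^2-1)/3$. The upper bound follows from $|\sin((2j+1)\theta)|\le(2j+1)\sin\theta$.

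If $\theta\le\pi/(4m)$, then $\sin t\ge2t/\pi$ on $[0,\pi/2]$ gives $\sigma\ge m^2P(U)/4$. If $\pi/(4m)\le\theta\le\pi/2-\pi/(4m)$, then $\sin2\theta\ge1/m$ and $\sigma\ge1/4$. For larger $\theta$, we have $\sin4m\theta\le0$ and $\sigma\ge1/2$.
\end{proof}

The algorithm keeps the set $V$ of concepts that agree with all examples returned so far. Let
\[
e_V(z)=\frac{|\{h\in V:z\in E_h\}|}{|V|}
\]
be the fraction of these candidates that $z$ would refute. We could project once the examples with $e_V\ge1/K$ have mass $O(\epsilon)$. Reaching that stage directly is too slow, since an example may cost $1/\sqrt\epsilon$ calls and refute only a $1/K$ fraction of $V$.

Instead, we amplify the examples with $e_V\ge a$ for only about $a\sqrt{K/\epsilon}$ steps, so that the cost of a success is proportional to its benefit. We then project an average of several successive candidate sets. The analysis shows that wherever this average is large, the examples have been sampled densely over the whole run.

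Fix $\alpha=\epsilon/400$ and $K=K(\alpha)$, and put
\[
L=\lceil\log|\C|\rceil,\qquad J=\lfloor\log 8K\rfloor,\qquad M=\left\lceil\frac{9}{\sqrt{K\alpha}}\right\rceil,\qquad b=\lceil7\ln 12K\rceil .
\]
For each \emph{level} $i=0,\dots,J$, let
\[
a_i=\frac{2^i}{8K},\qquad m_i=2^iM,\qquad U_i(V)=\{z:e_V(z)\ge a_i\}.
\]
Note that $4K<2^J\le8K$. Since $K\alpha<1$, we also have $KM\le10\sqrt{K/\alpha}$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Proper tuning}\\
\textbf{Data:} $\C$, $\alpha$ and $\EX$.\\
\textbf{Result:} $\mathbf{TNN}(\hat h)$ with $\hat h\in\C$ and $\Pr[P(E_{\hat h})\le8\alpha]\ge1/2$.

\medskip
Set $V=\C$. Run epochs $t=1,2,\dots$ until $L$ epochs have been recorded.
\begin{enumerate}
\item \emph{Check.} A \emph{pass} goes through $i=0,\dots,J$ in this order and runs $\Draw(U_i(V),m_i)$ $b$ times at each level. At the first success, delete from $V$ the concepts that the example refutes, and start a new pass. When a whole pass has no success, set $V_t=V$.
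\item \emph{Sample.} For each $i$, run $\Draw(U_i(V_t),m_i)$ exactly $2^{J-i}$ times. Delete from $V$ every concept refuted by a returned example, and set $V_t'=V$.
\item \emph{Record.} If $|V'_t|\ge|V_t|/2$, record the epoch.
\end{enumerate}
Let $A(z)$ be the sum of $e_{V'_t}(z)$ over the recorded epochs, and let $Z=\{z:A(z)<L/K\}$. Tune the network to a projection $\hat h$ of $Z$.
\end{minipage}}
\end{center}

The target is never deleted, so $V$ stays non-empty. A uniform concept from a uniformly chosen recorded set $V'_t$ errs on $z$ with probability $A(z)/L$. Hence $v(Z)<1/K$, and the projection exists.

\section{Proof and Analysis of the Algorithm}\label{sec:analysis}

We first bound the cost of Algorithm 1, then its error, and then we raise the confidence to $1-\delta$.

\begin{lemma}\label{lem:cost}
Algorithm 1 runs at most $2L$ epochs and at most $9KL$ passes. It makes $O(L\log K\sqrt{K/\alpha})$ calls in the worst case.
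\end{lemma}
\begin{proof}
An unrecorded epoch at least halves $V$, so there are at most $L$ of them.

A pass interrupted at level $i$ multiplies $|V|$ by at most $1-a_i\le e^{-a_i}$. The numbers $a_i$ attached to the interrupted passes therefore sum to at most $\ln|\C|\le L$. In particular there are at most $8KL$ such passes. There are at most $2L\le KL$ complete passes.

A pass that ends at level $i$ makes at most $4bm_i=32bKMa_i$ calls. So the interrupted passes cost at most $32bKML$ in total, and the complete ones at most $64bKML$. Each execution of Step 2 costs at most $\sum_i2^{J-i}\cdot2m_i\le16(J+1)KM$. Finally, $b$ and $J$ are $O(\log K)$ and $KM\le10\sqrt{K/\alpha}$.
\end{proof}

Let $A_t(z)$ be the part of $A(z)$ contributed by epochs $1,\dots,t$. Say that $z$ is \emph{fresh} in epoch $t$ if $A_{t-1}(z)<L/K$. This is determined before the epoch begins.

Define the \emph{rate} of $\Draw(U,m)$ as $\sigma/P(U)$, or as $m^2$ if $P(U)=0$. The draw returns each $z\in U$ with probability $P(z)$ times the rate. Let $w(z)$ be the sum of the rates of those Step 2 draws whose set $U$ contains $z$ and in whose epoch $z$ is fresh.

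\begin{lemma}\label{lem:cover}
With probability at least $3/4$, every $z\notin Z$ has $w(z)\ge81L/\alpha$.
\end{lemma}
\begin{proof}
Call $V$ \emph{light} if $m_i^2P(U_i(V))\le1$ for all $i$. By Lemma \ref{lem:draw}, a pass that starts from a set that is not light is completed with conditional probability at most $(3/4)^b\le(12K)^{-2}$. By Lemma \ref{lem:cost}, the expected number of epochs in which $V_t$ is not light is thus at most $L/(16K)$. With probability at least $3/4$, there are at most $L/(4K)$ such epochs. Assume this.

Fix $z\notin Z$. It is fresh up to and including the first epoch with $A_t(z)\ge L/K$. So the numbers $e_{V'_t}(z)$ sum to at least $L/K$ over the recorded epochs in which $z$ is fresh. Discard the epochs where $V_t$ is not light, and those where $e_{V'_t}(z)<1/(4K)$. Each of these two groups contributes at most $L/(4K)$, so the remaining epochs contribute at least $L/(2K)$.

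In a remaining epoch, $V'_t\subseteq V_t$ and $|V'_t|\ge|V_t|/2$ give
\[
e_{V_t}(z)\ge \tfrac12e_{V'_t}(z)\ge a_0 .
\]
Let $i$ be the highest level with $z\in U_i(V_t)$. Then $2a_i>e_{V_t}(z)$. This also holds if $i=J$, because $2a_J>1$. Therefore $2^i\ge2Ke_{V'_t}(z)$. As $V_t$ is light, each draw at level $i$ has rate at least $m_i^2/4$. The epoch thus adds to $w(z)$ at least
\[
2^{J-i}\,\frac{m_i^2}{4}=\frac{2^{J+i}M^2}{4}\ge2K^2M^2e_{V'_t}(z).
\]
Summing over the remaining epochs gives $w(z)\ge KM^2L\ge81L/\alpha$.
\end{proof}

\begin{lemma}\label{lem:error}
With probability at least $1/2$, $P(E_{\hat h})\le8\alpha$.
\end{lemma}
\begin{proof}
For $h\in\C$, let $X(h)$ count the Step 2 draws that return a fresh example in $E_h$. The conditional probabilities of these events, each given the past, sum to
\[
Y(h)=\sum_{z\in E_h}P(z)w(z).
\]
An indicator $I$ of mean $p$ satisfies $\E e^{p/2-I}=e^{p/2}(1-(1-1/e)p)\le1$. The number of draws is bounded, so successive conditioning gives $\E e^{Y(h)/2-X(h)}\le1$ for each fixed $h$. Summing over $h$ and applying Jensen's inequality,
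\begin{equation}\label{eq:max}
\E\max_{h\in\C}\left(\tfrac12Y(h)-X(h)\right)\le\ln|\C|\le L .
\end{equation}

Suppose that Step 2 of epoch $t$ returns a fresh example $z$. Then $e_{V'_u}(z)=0$ for all $u\ge t$. Hence $A(z)=A_{t-1}(z)<L/K$, that is, $z\in Z$. Given the whole run before the projection, $\hat h$ therefore errs on each such example with probability at most $\alpha$. There are at most $2L\cdot2^{J+1}\le32KL$ Step 2 draws, so $\E X(\hat h)\le32KL\alpha\le32L$. By \eqref{eq:max}, $\E Y(\hat h)\le66L$.

Let $\mathcal G$ be the event of Lemma \ref{lem:cover}. On $\mathcal G$ we have $P(E_{\hat h}\setminus Z)\le\alpha Y(\hat h)/(81L)$. The projection also gives $\E P(E_{\hat h}\cap Z)\le\alpha$. Hence $\E[\mathbf 1_{\mathcal G}P(E_{\hat h})]\le2\alpha$, and Markov's inequality gives $\Pr[P(E_{\hat h})>8\alpha]\le1/4+1/4$.
\end{proof}

As in \cite{PTW}, we decide when to stop by counting amplified errors.

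\begin{lemma}\label{lem:stop}
Suppose that a procedure makes at most $T_0$ calls and returns $h\in\C$, with $P(E_h)\le\epsilon/50$ with probability at least $1/2$. Then there is a proper $(\epsilon,\delta)$-learner of cost $O(T_0+\log(1/\delta)/\sqrt\epsilon)$.
\end{lemma}
\begin{proof}
In attempt $t=1,2,\dots$, run the procedure to get $h$. Then run $\Draw(E_h,\lceil\epsilon^{-1/2}\rceil)$ a total of $\lceil128\ln(2^{t+1}/\delta)\rceil$ times. Output $h$ if fewer than $3/16$ of these draws succeed.

By Lemma \ref{lem:draw}, $\sigma\ge1/4$ if $P(E_h)\ge\epsilon$, and $\sigma\le1/8$ if $P(E_h)\le\epsilon/50$. In both cases, Hoeffding's inequality shows that the test errs with probability at most $\delta2^{-t-1}$. So a concept of error at least $\epsilon$ is output with probability less than $\delta$. Each attempt ends the run with probability at least $3/8$, and attempt $t$ costs $T_0+O((t+\log(1/\delta))/\sqrt\epsilon)$. Summing the expected costs proves the lemma.
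\end{proof}

Since $8\alpha=\epsilon/50$, Lemmas \ref{lem:cost}, \ref{lem:error} and \ref{lem:stop} prove \eqref{eq:upper}.

For \eqref{eq:upperVC} we replace Algorithm 1 by a recursion. Its shape, with about $K$ recursive calls followed by a projection, is taken from \cite{BHMZ}, which builds on \cite{Hanneke}. Here the recursive calls are fed with amplified counterexamples, and the projection is only approximate.

\begin{proof}[Proof of \eqref{eq:upperVC}]
Let $q=\lfloor K\rfloor+1$ and $\beta=1/(20q^4)$. Suppose first that $2\alpha>\beta$. Measure $O((d/\alpha)\log(1/\alpha))=O(dq^2\log q/\sqrt\alpha)$ examples and return a consistent concept. By \eqref{eq:vc}, with $\alpha$ in place of $\beta$, this procedure satisfies the hypothesis of Lemma \ref{lem:stop}.

Now suppose that $2\alpha\le\beta$. For $\xi\ge2\alpha$ and a set $S$ of examples labelled by $c$, we construct a procedure $\mathrm{Learn}(S,\xi)$ whose output $h\in\C$ satisfies
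\begin{equation}\label{eq:inv}
\Pr[z\in E_h]\le\beta\ \text{ for all }z\in S,\qquad\text{and}\qquad\E P(E_h)\le\xi .
\end{equation}
If $\xi\ge1$, return any concept consistent with $S$. Otherwise put $\xi'=4q^2\xi$ and $S_0=S$. For $i=1,\dots,q$, let $h_i=\mathrm{Learn}(S_{i-1},\xi')$, run $\Draw(E_{h_i},\lceil(\beta\xi')^{-1/2}\rceil)$ a total of $B$ times, and add the returned examples to $S_{i-1}$ to form $S_i$. Here $B$ is a large enough constant multiple of $(d/\beta)\log(1/\beta)$. The set $Z'$ of examples on which at most one $h_i$ errs has value at most $1/q<1/K$. Return a projection of $Z'$.

Assume \eqref{eq:inv} for the recursive calls, each conditionally on its past. A point of $S$ lies outside $Z'$ with probability at most $\binom q2\beta^2\le\beta/2$. As $\alpha\le\beta/2$, the first half of \eqref{eq:inv} follows.

For the second half, fix $i<j$, condition on the run up to the choice of $h_i$, and let $p=P(E_{h_i})$. If $p\le\beta\xi'$, then $P(E_{h_i}\cap E_{h_j})\le\beta\xi'$. Otherwise each of the $B$ draws succeeds with probability at least $1/4$, and the returned examples are independent with law $P(\cdot\mid E_{h_i})$. Apply a Chernoff bound to their number, and then the deviation bound with parameter $\beta/2$. With probability at least $1-\beta$, this sample satisfies \eqref{eq:vc}. Given the sample, the expected empirical error of $h_j$ on it is at most $\beta$, by \eqref{eq:inv}. So $P(E_{h_i}\cap E_{h_j})$ has conditional expectation at most $4\beta p$. Since $\E p\le\xi'$,
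\[
\E P(E_h)\le\alpha+\sum_{i<j}\E P(E_{h_i}\cap E_{h_j})\le\frac\xi2+\frac{q^2}2\cdot5\beta\xi'=\xi .
\]

The worst-case cost satisfies $T(\xi)\le qT(\xi')+O(dq^6\log q/\sqrt\xi)$, that is,
\[
\sqrt\xi\,T(\xi)\le\tfrac12\sqrt{\xi'}\,T(\xi')+O(dq^6\log q).
\]
It vanishes for $\xi\ge1$, so $T(\xi)=O(dq^6\log q/\sqrt\xi)$. By Markov's inequality, Lemma \ref{lem:stop} applies to $\mathrm{Learn}(\emptyset,2\alpha)$.
\end{proof}

\section{A Lower Bound for Every Class}\label{sec:lower}

We now prove \eqref{eq:lower}. Consider a proper learner of cost $\bar T$, and make it abstain if it is about to exceed $T=\lfloor8\bar T\rfloor$ calls. On a valid oracle it abstains with probability at most $1/8$. After deferring measurements, it is a circuit with $T$ calls, which can be run on any unitary. We treat the two terms of \eqref{eq:lower} separately.

\subsection{The confidence term}

This is an application of the polynomial method \cite{BBCMW}. Since $|\C|\ge3$, two concepts take the same value $y_0$ at some point $x_0$ and differ at some point $x_1$. Fix an oracle $\EX_0$ that prepares $\ket{x_0,y_0}$. For some bit $y$, the circuit outputs a concept with $h(x_1)=y$ with probability at least $7/16$.

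Let $\EX_\theta$ be $\EX_0$ followed by the plane rotation that produces $\cos\theta\ket{x_0,y_0}+\sin\theta\ket{x_1,1-y}$. Let $p(\theta)$ be the probability of an output with $h(x_1)=y$. Then $p$ is a trigonometric polynomial of degree at most $2T$ with values in $[0,1]$. Bernstein's inequality gives $|p^{(\ell)}|\le(2T)^\ell$ for every $\ell$. With $a=\arcsin\sqrt\epsilon$, the learning guarantee gives $p\le\delta$ on $[a,2a]$.

Interpolate $p$ at the points $a(1+j/\ell)$, $j=1,\dots,\ell$. The absolute values of the Lagrange coefficients at $0$ sum to at most
\[
\sum_{j=1}^\ell\frac{(2\ell)^{\ell-1}}{(j-1)!\,(\ell-j)!}=\frac{(4\ell)^{\ell-1}}{(\ell-1)!}\le11^{\ell-1}.
\]
The remainder at $0$ is at most $(2T)^\ell(2a)^\ell/\ell!$. Hence
\[
\frac7{16}\le p(0)\le11^{\ell-1}\delta+\left(\frac{4eTa}{\ell}\right)^{\ell}.
\]
For $\ell=1+\lfloor\log_{11}(1/(4\delta))\rfloor$, the first term is at most $1/4$. Thus $4eTa/\ell\ge3/16$, and
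\begin{equation}\label{eq:conf}
\bar T=\Omega\big(\log(1/\delta)/\sqrt\epsilon\big).
\end{equation}

\subsection{Tables that avoid a hidden set}

Let $N=2^r$ and let $f:\B^r\to\Ex$ be a table of examples labelled by $c$. A query $\mathbf O_f$ adds $f(j)$ bitwise to a register, given the index $j$. Hadamard gates on the index, followed by one query, give a valid oracle with
\begin{equation}\label{eq:table}
\EX_f\ket0=\frac1{\sqrt N}\sum_j\ket j\ket{f(j)} .
\end{equation}
The index is stored in the idle bits, and the error of $h$ is the fraction of entries that lie in $E_h$. A call to $\EX_f^{\pm1}$, controlled or not, needs one query of the form $\mathbf O_f=\sum_j\ket j\!\bra j\otimes\mathbf W_{f(j)}$, where the $\mathbf W_z$ are fixed unitaries.

The next lemma is a hybrid argument \cite{BBBV}. We carry it out in the Efron--Stein decomposition \cite[Chapter 8]{OD}, which plays the role of Zhandry's compressed oracle \cite{Zhandry}. A related comparison of planted and unplanted product inputs appears in \cite{GZ}.

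\begin{lemma}\label{lem:plant}
Let $\mu$ be a distribution on $\Ex$ and let $c$ be a random concept. Suppose that $\mu(E_c)=\eta<1$ always, and that $\Pr_c[z\in E_c]\le\lambda$ for every $z$ in the support of $\mu$. Let $\mu_c=\mu(\cdot\mid\Ex\setminus E_c)$. For each $c$, let some outputs be declared acceptable, in such a way that each fixed output is acceptable with probability at most $\tau$ over $c$.

If the entries of $f$ are drawn independently from $\mu_c$, then a circuit with $T$ queries gives an acceptable output with probability at most
\[
(1-\eta)^{-T}\left(\sqrt\tau+2T\kappa\right)^2,\qquad\text{where }\kappa=\frac{\sqrt{\lambda\eta}}{1-\eta}.
\]
\end{lemma}
\begin{proof}
We restrict the entries to the support of $\mu$. For a vector-valued function of the table, let $\|\cdot\|_\mu$ and $\|\cdot\|_c$ be the $L^2$ norms under independent entries of law $\mu$ and $\mu_c$. Say that a function has degree at most $t$ if it is a sum of functions of at most $t$ entries each. The state $\psi_t(f)$ after $t$ queries has degree at most $t$.

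\emph{One entry.} For a function $g$ of one entry, let $\Delta_cg=\E_\mu g-\E_{\mu_c}g$. With $g_0=g-\E_\mu g$, we have $\Delta_cg=\E_\mu[g_0\mathbf 1_{E_c}]/(1-\eta)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:delta}
\E_c\|\Delta_cg\|^2\le\frac{\eta}{(1-\eta)^2}\,\E_c\E_\mu\big[\|g_0\|^2\mathbf 1_{E_c}\big]\le\kappa^2\|g\|_\mu^2 .
\end{equation}

\emph{Changing the measure.} The map $g\mapsto g+\Delta_cg$ fixes constants, and it sends a function $g$ of $\mu$-mean zero to $g-\E_{\mu_c}g$. Let $\J_c$ apply this map in each of the $N$ entries. It commutes with every operator on the circuit's registers that does not depend on $f$.

A function $\psi$ of degree at most $t$ has an orthogonal decomposition $\psi=\sum_{|S|\le t}\psi_S$. Here $\psi_S$ depends only on the entries in $S$ and has $\mu$-mean zero in each of them. The function $\J_c\psi_S$ is obtained by centring each entry in $S$ under $\mu_c$. These images are therefore mutually orthogonal under $\mu_c$. Centring is an orthogonal projection and $\mu_c\le\mu/(1-\eta)$, so
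\[
\|\J_c\psi_S\|_c^2\le\|\psi_S\|_c^2\le(1-\eta)^{-|S|}\|\psi_S\|_\mu^2 .
\]
Summing over $S$,
\begin{equation}\label{eq:norm}
\|\J_c\psi\|_c^2\le(1-\eta)^{-t}\|\psi\|_\mu^2 .
\end{equation}

\emph{One query.} Write $\psi_t=\sum_j\ket j\otimes\psi^j$, and let $\mathbf O$ be multiplication by $\mathbf O_f$. Let $\Delta_{c,j}$ be $\Delta_c$ acting in entry $j$, and let $\J_{c,-j}$ be the part of $\J_c$ that acts in the other entries. The latter commutes with $\mathbf W_{f(j)}$. So the $j$-th component of $(\mathbf O\J_c-\J_c\mathbf O)\psi_t$ is
\[
\mathbf W_{f(j)}\,\J_{c,-j}\,\Delta_{c,j}\psi^j\ -\ \J_{c,-j}\,\Delta_{c,j}\big(\mathbf W_{f(j)}\psi^j\big).
\]
Both $\Delta_{c,j}\psi^j$ and $\Delta_{c,j}(\mathbf W_{f(j)}\psi^j)$ are functions of the other entries of degree at most $t$. Apply \eqref{eq:norm} to each, and then \eqref{eq:delta} with the other entries fixed. Since the $\mathbf W_z$ are unitary and $\sum_j\|\psi^j\|_\mu^2=1$, we get
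\begin{equation}\label{eq:comm}
\E_c\|(\mathbf O\J_c-\J_c\mathbf O)\psi_t\|_c^2\le4\kappa^2(1-\eta)^{-t}.
\end{equation}

\emph{All queries.} We have $\J_c\psi_0=\psi_0$. If $\psi_{t+1}=\mathbf U_t\mathbf O\psi_t$ with a fixed unitary $\mathbf U_t$, then
\[
\psi_{t+1}-\J_c\psi_{t+1}=\mathbf U_t\mathbf O(\psi_t-\J_c\psi_t)+\mathbf U_t(\mathbf O\J_c-\J_c\mathbf O)\psi_t .
\]
Both $\mathbf U_t$ and $\mathbf O$ preserve $\|\cdot\|_c$. By \eqref{eq:comm} and the triangle inequality,
\[
\big(\E_c\|\psi_T-\J_c\psi_T\|_c^2\big)^{1/2}\le2T\kappa(1-\eta)^{-T/2}.
\]
Let $\Pi_c$ project onto the outputs that are acceptable for $c$. It commutes with $\J_c$, so \eqref{eq:norm} gives
\[
\E_c\|\Pi_c\J_c\psi_T\|_c^2\le(1-\eta)^{-T}\,\E_c\|\Pi_c\psi_T\|_\mu^2\le(1-\eta)^{-T}\tau .
\]
The last step holds because the output law under $\mu$ does not depend on $c$. The success probability is $\E_c\|\Pi_c\psi_T\|_c^2$, and one more triangle inequality finishes the proof.
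\end{proof}

\subsection{A hard table for each class}

Let $\gamma=1/K(4\epsilon)$ and $\eta=4\epsilon<\gamma$. If $\gamma>1/100$, then \eqref{eq:conf} already implies \eqref{eq:lower}. So assume that $\gamma\le1/100$.

Take a set $Z$ of value $\gamma$, with optimal strategies $\rho$ and $\pi$ in \eqref{eq:value}. Every concept has $\pi(E_h)\ge\gamma$, and the $\rho$-average of $\pi(E_h)$ is at most $\gamma$. Hence $\pi(E_h)=\gamma$ on the support of $\rho$. Fix $z_0\in Z$, and draw the target $c$ from $\rho$ conditioned on $z_0\notin E_c$. Then
\[
\Pr_c[z\in E_c]\le\frac\gamma{1-\gamma}\le2\gamma\qquad\text{for all }z\in Z .
\]
Let $\mu$ draw from $\pi$ with probability $\eta/\gamma$, and return $z_0$ otherwise. Then $\mu(E_c)=\eta$ always, and $\mu(E_h)\ge\eta$ for every $h\in\C$.

Declare $h\in\C$ acceptable for $c$ if $\mu_c(E_h)<2\epsilon$. This implies $\mu(E_h\setminus E_c)<\eta/2$, and so $\mu(E_h\cap E_c)>\mu(E_h)/2$. On the other hand, $\E_c\,\mu(E_h\cap E_c)\le2\gamma\mu(E_h)$. By Markov's inequality, a fixed $h$ is acceptable with probability at most $4\gamma$. This is where properness is used.

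Draw the entries of $f$ independently from $\mu_c$, where $N$ is the least power of two with $N\ge(4/\epsilon)\ln(8|\C|)$. All entries are labelled by $c$, so \eqref{eq:table} is a valid oracle. By a Chernoff bound, the probability that some unacceptable concept errs on fewer than $\epsilon N$ entries is at most $|\C|e^{-N\epsilon/4}\le1/8$. The circuit thus gives an acceptable output with probability at least $1-\delta-1/8-1/8>1/2$.

Suppose that $T\le1/(12\sqrt{\gamma\eta})$. Then $\eta T\le1/12$, so $(1-\eta)^{-T}\le e^{1/6}$. Lemma \ref{lem:plant}, with $\lambda=2\gamma$ and $\tau=4\gamma$, bounds the same probability by
\[
e^{1/6}\left(\frac15+\frac{\sqrt2}{6\cdot0.99}\right)^2<\frac14 .
\]
This is a contradiction. Hence $8\bar T\ge T>\frac1{24}\sqrt{K(4\epsilon)/\epsilon}$. Together with \eqref{eq:conf}, this proves \eqref{eq:lower} and completes the proof of Theorem \ref{thm:main}.\qed

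\section{Learning Particular Classes}\label{sec:classes}

In this section $\delta=1/20$. We first return to the parities of \cite{PTW} and impose a budget of gates. For $n\ge2$ and $1\le s\le n$, let $\mathcal P_{n,s}$ be the class of parities of at most $s$ of the $n$ input bits. These are the networks with at most $s$ singly controlled $\mathbf X$ gates.

\begin{corollary}\label{cor:parity}
Let $\epsilon\le1/100$ and $\nu=\min\{n,1/\epsilon\}$. Then $Q(\mathcal P_{n,s},\epsilon,\delta)$ is $\Omega(\sqrt{\nu/\epsilon})$ and $O(s\log^2 n\,\sqrt{\nu/\epsilon})$.
\end{corollary}
\begin{proof}
An example $(x,y)$ is a linear equation over $\mathbb F_2$. In a minimal unrealisable set no equation follows from the others, so the vectors $(x,y)$ are linearly independent. Hence $k\le n+1$.

Let $u_1,\dots,u_n$ be the unit vectors. For $1\le j\le n$, the set
\[
\{(u_1,0),\dots,(u_j,0),\ (u_1\oplus\dots\oplus u_j,1)\}
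\]
is unrealisable. Without $(u_i,0)$ it is realised by $x\mapsto x_i$, and without its last example it is realised by the zero function. So it has value $1/(j+1)$. By Lemma \ref{lem:K}, $K(\alpha)=\Theta(\min\{n,1/\alpha\})$. Now apply Theorem \ref{thm:main} with $|\mathcal P_{n,s}|\le(n+1)^s$.
\end{proof}

For instance, let $s=2$ and $n=\lceil\epsilon^{-1/2}\rceil$, and ignore logarithms. Improper learning costs $\epsilon^{-1/2}$ \cite{SSG}. There are three standard ways to learn properly: classical sampling, one amplified counterexample per linear equation, and Grover search over the class. They give the bounds $1/\epsilon$, $n/\sqrt\epsilon$ and $\sqrt{|\C|/\epsilon}$, which are all of order $\epsilon^{-1}$. By Corollary \ref{cor:parity}, the true cost is $\epsilon^{-3/4}$.

Our second class shows that the product $\sqrt K\log|\C|$ in \eqref{eq:upper} cannot be avoided. For $s\ge1$ and $k\ge3$, fix distinct inputs $x_0$ and $x_{i,l}$, with $1\le i\le s$ and $1\le l\le k$. For $u\in\{1,\dots,k\}^s$, let $c_u$ be the indicator of $\{x_{i,u_i}:i\le s\}$. Let $\C_{s,k}$ be the class of these concepts.

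A minimal unrealisable set either has at most two elements, or consists of the $k$ negative examples of one block $i$. Thus $K(\alpha)=k$ for $\alpha<1/k$. Also $\log|\C_{s,k}|=s\log k$.

\begin{proposition}\label{prop:tight}
If $\epsilon\le1/(80k)$, then $Q(\C_{s,k},\epsilon,\delta)=\Omega(s\sqrt{k/\epsilon})$. So \eqref{eq:upper} is tight on these classes up to a factor $O(\log^2K)$.
\end{proposition}
\begin{proof}
We use the adversary method of Ambainis \cite{Ambainis}. Let $N$ be a power of two with $s/(40\epsilon)<N\le s/(20\epsilon)$, and let $R=s(k-1)\le N/2$. A table for $c_u$ contains each of the $R$ examples $(x_{i,l},0)$ with $l\ne u_i$ exactly once. Its other entries are \emph{blank}, meaning equal to $(x_0,0)$.

Under the oracle \eqref{eq:table}, an output of error less than $\epsilon$ differs from $u$ in fewer than $s/20$ coordinates. Stop a learner of cost $\bar T$ after $T=\lfloor20\bar T\rfloor$ calls. On every table, it then fails to give $u_i$ for a uniform $i$ with probability at most $3/20$.

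Choose uniformly a table $f$, a non-blank position $j$ and a blank position $j'$. Say that $f$ is a table for $c_u$ and that $f(j)=(x_{i,l},0)$. Form $f'$ by blanking position $j$ and writing $(x_{i,u_i},0)$ at position $j'$. This is a table for the concept in which $u_i$ is replaced by $l$. The map $(f,j,j')\mapsto(f',j',j)$ is an involution, so both triples are uniform. The block $i$ is uniform given $f$, and also given $f'$.

Let $\psi$ and $\psi'$ be the states of the circuit on $f$ and $f'$. Initially $\E|\langle\psi,\psi'\rangle|=1$. Let $\Pi$ project onto the outputs whose $i$-th coordinate is $u_i$. At the end,
\[
\E|\langle\psi,\psi'\rangle|\le\E\|(\mathbf I-\Pi)\psi\|+\E\|\Pi\psi'\|\le2\sqrt{3/20}<\tfrac45 .
\]
Let $\omega_j$ and $\omega'_j$ be the norms of the parts of $\psi$ and $\psi'$ that query position $j$. One query changes the inner product by at most $2(\omega_j\omega'_j+\omega_{j'}\omega'_{j'})$. By uniformity of the two triples, $\E\,\omega_j^2\le1/R$ and $\E(\omega'_j)^2\le1/(N-R)$. The same bounds hold at $j'$, with the two tables exchanged. By Cauchy--Schwarz, the expected change is at most $4/\sqrt{R(N-R)}$. Hence $T\ge\sqrt{R(N-R)}/20=\Omega(s\sqrt{k/\epsilon})$.
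\end{proof}

\section{Conclusion}

We have given a proper tuning algorithm for every concept class, together with a lower bound for that same class. Both are governed by $\sqrt{K/\epsilon}$, which ranges from the full square-root speed-up to the classical rate $1/\epsilon$. The confidence enters only through the optimal additive term $\log(1/\delta)/\sqrt\epsilon$.

Several questions remain. Our bounds count oracle calls, and Algorithm 1 is not time-efficient in general. For an individual class, \eqref{eq:upper} and \eqref{eq:lower} differ by a factor $\log|\C|\log K$ and by the scale at which $K$ is evaluated. We do not know the least power of $K$ for which \eqref{eq:upperVC} holds. Finally, our lower bound uses a logarithmic number of idle bits, and we do not know whether they can always be removed.

\end{document}
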